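# The complexity of low-rank and mix-sparse matrix decomposition: a dichotomy governed by operator monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonconvex models that combine a spectral penalty with $\ell_0$ and $\ell_{2,0}$ penalties are usually solved only up to a critical point. We determine which of them can be solved globally, for every spectral penalty that is concave in the squared singular values. With the $\ell_{2,0}$ penalty alone, the problem is solvable in polynomial time if one scalar function attached to the model has an operator antitone derivative, and it is APX-hard otherwise. In particular, the Schatten-$p$ model with exact fit is polynomially solvable for every $p\le2$ and every data matrix, while the capped $\ell_1$, SCAD and MCP models are APX-hard. With a least-squares fidelity term, the Schatten-$p$ model changes from hard to tractable exactly at $p=4/3$. All the hard cases admit a $(3+\varepsilon)$-approximation. Adding the entrywise $\ell_0$ penalty makes every model APX-hard except the purely quadratic one.

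**Keywords:** Low-rank and mix-sparse decomposition; global optimization; Schatten-$p$ quasi-norm; submodularity; operator monotone function

**Mathematics Subject Classification:** 90C26, 90C60, 68Q17, 47A63

## 1. Introduction

Our subject is the global solution of the decomposition problem

$$
\min_{L,S}\ \frac{\varrho}{2}\|D-L-S\|_F^2+\sum_i\varphi(\sigma_i(L))+\lambda_2\|S\|_0+\lambda_3\|S\|_{2,0}. \tag{1.1}
$$

Here $D\in\mathbb R^{m\times n}$ is the data, $\sigma_i(L)$ are the singular values of $L$, and $\|S\|_0$ and $\|S\|_{2,0}$ are the numbers of nonzero entries and nonzero columns of $S$. We allow $0<\varrho\le\infty$, where $\varrho=\infty$ means the exact fit $L+S=D$. The penalty $\varphi:[0,\infty)\to[0,\infty)$ is any function such that $\varphi(0)=0$ and $t\mapsto\varphi(\sqrt t)$ is concave. This covers the rank, all concave rank surrogates, and $\varphi(\sigma)=\lambda_1\sigma^p$ for $0<p\le2$.

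The pair $(\varphi,\varrho)$ is fixed. The input consists of rational $D$, $\lambda_2\ge0$ and $\lambda_3>0$. We call (1.1) the *group problem* when $\lambda_2=0$ and the *mixed problem* when $\lambda_2>0$.

Zhang, Wang and Wang [1] introduced the mixed problem with $\varphi(\sigma)=\lambda_1\sigma^p$, $0<p<1$. They proved that their alternating proximal gradient method, APGP, converges to a critical point. Criticality says little about the quality of a decomposition: the trivial pair $(L,S)=(0,D)$ is a local minimizer for every $D$. This leaves the question of when a global minimizer can be computed.

Convex relaxations recover a planted decomposition under incoherence assumptions [2,3]. For nonconvex models, the available results concern stationarity, local convergence, or recovery under assumptions on the data [4–8]. On the negative side, hardness is known for concave-penalized regression [9], for entrywise robust low-rank approximation [10], and for removing outlier columns under a constraint on their number or on the rank [11,12]. These results do not classify (1.1). One tractable case is classical: with the rank penalty and exact fit, the group problem is a matroid problem [11,13].

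We show that the complexity of (1.1) is determined by its *profile*

$$
f(t)=\min_{x\ge0}\Big\{\frac{\varrho}{2}(\sqrt t-x)^2+\varphi(x)\Big\},\qquad f(t)=\varphi(\sqrt t)\ \text{ if }\varrho=\infty. \tag{1.2}
$$

Let $\mathcal T$ be the class of finite functions on $[0,\infty)$ of the form

$$
f(t)=a\,\mathbf 1_{\{t>0\}}+bt+\int_{(0,\infty)}\log(1+t/s)\,d\mu(s), \tag{1.3}
$$

where $a,b\ge0$ and $\mu$ is a nonnegative measure. On $(0,\infty)$ these are the Thorin–Bernstein functions [14]. We say that a problem is *APX-hard* if, for some $\delta>0$, approximating its optimal value within a factor $1+\delta$ is NP-hard.

Our contributions are the following.

1. **A dichotomy for the group problem.** If $f\in\mathcal T$, it is globally solvable in polynomial time, with no assumption on $D$ (Theorem 3.3). If $f\notin\mathcal T$, it is APX-hard (Theorem 4.2). No smoothness of $\varphi$ is assumed.
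2. **A dichotomy for the mixed problem.** It is APX-hard unless $f$ is linear (Theorem 4.3).
3. **A global guarantee in the hard cases.** A reweighting algorithm approximates (1.1) within a factor arbitrarily close to $2+(\lambda_3+m\lambda_2)/(\lambda_3+\lambda_2)$, which equals $3$ for the group problem (Theorem 3.6).
4. **The standard penalties.** We classify them explicitly, and find the threshold $p=4/3$ for the Schatten-$p$ model with finite $\varrho$ (Corollary 5.2).

The tractable case rests on a submodularity inequality of Audenaert, Hiai and Petz [15] and Friedland and Gaubert [16], which has been used for subset selection by maximization [16,17]. Lewin and Sabin [18] showed that operator monotonicity is also necessary for a related trace inequality. Submodularity is known to mark a complexity boundary for Boolean valued constraint problems [19]. That theorem concerns sums of local cost functions, so it does not apply to the spectrum of a single matrix, and our reductions use perturbation expansions instead. The reweighting algorithm adapts the leverage-score procedure of Cohen et al. [20], using the ridge scores of [21] at many scales simultaneously.

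Section 2 collects the analytic tools. Section 3 gives the algorithms and Section 4 the hardness proofs. Section 5 treats specific penalties, and Section 6 concludes.

## 2. Notations and preliminaries

We write $d_j$ for the $j$th column of $D$, $X_J$ for the submatrix of $X$ with columns in $J$, and $X_{R,J}$ for the submatrix with rows in $R$ and columns in $J$. Concatenation is denoted by $[X,Z]$, the spectral norm by $\|\cdot\|$, and the entrywise product by $\circ$. The infimum of (1.1) is $\mathrm{OPT}$, and $\mathcal H(S)=\lambda_2\|S\|_0+\lambda_3\|S\|_{2,0}$.

In (1.2) we may take $x=\theta\sqrt t$ with $0\le\theta\le1$, so $f$ is a minimum of concave functions of $t$. Hence $f$ is concave and nondecreasing, with $f(0)=0$. For $J\subseteq\{1,\dots,n\}$ define

$$
\Psi(X)=\operatorname{tr}f(XX^\top)=\operatorname{tr}f(X^\top X),\qquad F(J)=\Psi(D_J),\qquad E_\lambda(J)=F(J)+\lambda|J^c|.
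$$

For $A\succeq0$ and a unit vector $u$, Jensen's inequality gives

$$
f(u^\top Au)\ge u^\top f(A)u. \tag{2.1}
$$

Thus $\operatorname{tr}f(A)$ is the minimum of $\sum_i f(u_i^\top Au_i)$ over orthonormal bases. It follows that $\operatorname{tr}f$ is concave and nondecreasing on the positive semidefinite cone. Applying the minimum formula to the Gram matrix of $[X,Z]$ also gives the second inequality in

$$
\Psi(X)\le\Psi([X,Z])\le\Psi(X)+\Psi(Z). \tag{2.2}
$$

Let $S^J$ be the matrix that vanishes on the columns in $J$ and agrees with $D$ elsewhere.

**Lemma 2.1.** *For fixed $S$, the minimum of (1.1) over $L$ is $\Psi(D-S)+\mathcal H(S)$. For $S=S^J$ this is at most $E_{\lambda_3+m\lambda_2}(J)$. Moreover, $\mathrm{OPT}\ge\min_JE_{\lambda_2+\lambda_3}(J)$. In particular, the group problem is equivalent to minimizing $E_{\lambda_3}$.*

*Proof.* Put $X=D-S$. We have $\|X-L\|_F^2\ge\sum_i(\sigma_i(X)-\sigma_i(L))^2$, so the minimum over $L$ is attained by solving (1.2) for each singular value of $X$ and keeping the singular vectors. This proves the first claim, and the second follows. For the third, let $J$ be the set of zero columns of $S$. Then $\Psi(X)\ge F(J)$ by (2.2), and $\mathcal H(S)\ge(\lambda_2+\lambda_3)|J^c|$. □

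From now on a solution is specified by $S$ alone. To *restore* a column means to set that column of $S$ to zero.

A function $h$ on $(0,\infty)$ is *operator monotone* if $0\prec A\preceq B$ implies $h(A)\preceq h(B)$ in every dimension. It is *operator antitone* if $-h$ is operator monotone. Its *Löwner matrix* at distinct points of differentiability $t_1,\dots,t_q$ has entries

$$
h[t_i,t_j]=\frac{h(t_i)-h(t_j)}{t_i-t_j}\quad(i\ne j),\qquad h[t_i,t_i]=h'(t_i).
$$

**Lemma 2.2** (Löwner's theory; see [14] and [22, Chapter V])**.**

(i) *A $C^1$ function is operator antitone if and only if all its Löwner matrices are negative semidefinite.*

(ii) *A nonnegative $h$ is operator antitone if and only if $h(t)=b+\int_{[0,\infty)}(t+s)^{-1}d\mu(s)$ for some $b\ge0$ and nonnegative measure $\mu$.*

(iii) *A function on $(0,\infty)$ that continues analytically to a self-map of the upper half-plane is operator monotone. Every operator monotone function on $(0,\infty)$ is concave.*

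Let $f'$ denote the right derivative of $f$ on $(0,\infty)$. It is nonnegative, nonincreasing, right-continuous, and differentiable almost everywhere. The next two lemmas allow us to handle nonsmooth penalties.

**Lemma 2.3.** *We have $f\in\mathcal T$ if and only if $f'$ is operator antitone. If $f\notin\mathcal T$, then some Löwner matrix of $f'$ has a positive eigenvalue.*

*Proof.* Differentiating (1.3) gives the form in Lemma 2.2(ii). Conversely, suppose $f'$ has that form. Since $\int_0^1f'\le f(1)$, the measure has no atom at $0$. Integration gives (1.3) with $a=f(0+)$.

For the second claim, suppose all Löwner matrices of $f'$ are negative semidefinite. Let $\psi_\eta$ be a smooth probability density supported in $(1,1+\eta)$, and define the smooth function

$$
h_\eta(t)=\int f'(ut)\,\psi_\eta(u)\,du.
$$

Fix distinct $t_1,\dots,t_q$. For almost every $u$, the function $f'$ is differentiable at all the points $ut_i$. For $i\neq j$,

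$$
h_\eta[t_i,t_j]=\int u\,f'[ut_i,ut_j]\,\psi_\eta(u)\,du .
$$

For $i=j$ the same relation holds with "$\le$", by Fatou's lemma applied to the nonnegative difference quotients of $-f'$. So the Löwner matrix of $h_\eta$ is an integral of negative semidefinite matrices plus a nonpositive diagonal matrix. By Lemma 2.2(i), $h_\eta$ is operator antitone. Right-continuity gives $h_\eta\to f'$ pointwise as $\eta\to0$. Hence $f'$ is operator antitone and $f\in\mathcal T$. □

**Lemma 2.4.** *Let $f'$ be differentiable at $t_1,\dots,t_q>0$, and let $A$ be a $k\times k$ diagonal matrix with diagonal entries among these points. For $\Delta\succeq0$ with $\|\Delta\|\le r$,*

$$
\operatorname{tr}f(A+\Delta)=\operatorname{tr}f(A)+\operatorname{tr}(f'(A)\Delta)+\frac12\sum_{i,j}f'[A_{ii},A_{jj}]\,\Delta_{ij}^2+k\cdot o(r^2)
$$

*as $r\to0$, uniformly in $k$, $A$ and $\Delta$.*

*Proof.* Choose a polynomial $P$ that matches $f$, $f'$ and $f''$ at each $t_i$. Then $f(t)-P(t)=o((t-t_i)^2)$ near $t_i$. Each eigenvalue of $A+\Delta$ is within $r$ of some $t_i$, so replacing $f$ by $P$ changes the left side by $k\cdot o(r^2)$. It leaves the explicit terms on the right unchanged.

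For a monomial $t^\ell$, the linear term of $\operatorname{tr}(A+\Delta)^\ell$ is $\ell\operatorname{tr}(A^{\ell-1}\Delta)$, and the quadratic term is $\frac\ell2\sum_{s=0}^{\ell-2}\operatorname{tr}(A^s\Delta A^{\ell-2-s}\Delta)$. These are the stated terms. The remaining ones are $O(kr^3)$. □

## 3. Algorithms and global optimality analysis

The running-time statements need the following assumption. The hardness results do not.

**Assumption 3.1.** *For rational $t$, the value $f(t)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the bit size of $t$.*

The positive eigenvalues of all the matrices $D_JD_J^\top$ lie in a computable interval $[t_-,t_+]$ with $|\log t_\pm|$ polynomial in the input size. Indeed, they are at most $\|D\|_F^2$, and after clearing denominators their product is a positive integer. By concavity, $f$ is Lipschitz on $[t_-,\infty)$ with constant $f(t_-)/t_-$. Since ranks are computed exactly, $F(J)$ can be evaluated to $k$ bits in polynomial time.

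### 3.1. Exact solution when $f\in\mathcal T$

Part (i) of the next lemma is the inequality of [15,16]. For the log-determinant, the combination of (i) and (ii) is known in network information theory [23].

**Lemma 3.2.** *Let $f\in\mathcal T$. The increment $\Psi([X,Z])-\Psi(X)$ does not increase when*

(i) *columns are appended to $X$, or*

(ii) *the same rows are deleted from $X$ and $Z$.*

*Proof.* Put $C_s=sI+XX^\top$. By (1.3), the increment equals

$$
a\big(\operatorname{rank}[X,Z]-\operatorname{rank}X\big)+b\|Z\|_F^2+\int\log\det\big(I+Z^\top C_s^{-1}Z\big)\,d\mu(s).
$$

The rank difference is the dimension of the range of $Z$ modulo the range of $X$. Neither operation increases it, or the second term. For the third term, use $z^\top C_s^{-1}z=\max_y(2y^\top z-y^\top C_sy)$. Appending columns increases $C_s$, and deleting rows restricts $y$ to a subspace. In both cases $Z^\top C_s^{-1}Z$ decreases in the semidefinite order. □

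**Theorem 3.3.** *Let $f\in\mathcal T$. A global minimizer of the group problem can be found with a number of evaluations of $F$ and arithmetic operations polynomial in $n$. Under Assumption 3.1, a solution of value at most $\mathrm{OPT}+\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* By Lemma 3.2(i), $E_{\lambda_3}$ is submodular. The first claim follows from Lemma 2.1 and strongly polynomial submodular minimization [24].

For the second, consider the Lovász extension

$$
\widehat E(x)=\int_0^1E_{\lambda_3}(\{j:x_j>\theta\})\,d\theta,\qquad x\in[0,1]^n.
$$

It is convex and has the same minimum as $E_{\lambda_3}$. Its value is an average of at most $n+1$ values of $E_{\lambda_3}$, so it can be approximated in polynomial time. The ellipsoid method with an approximate value oracle [25, Theorem 4.3.13] gives $x$ with $\widehat E(x)\le\mathrm{OPT}+\varepsilon/2$. Evaluate the level sets of $x$ within $\varepsilon/4$, take the best one $J$, and output $S^J$. □

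**Remark 3.4.** Corrupted rows can be handled together with corrupted columns. By Lemma 3.2 and its transpose, $(R,J)\mapsto\Psi(D_{R^c,J})$ is jointly submodular. Theorem 3.3 therefore also holds for $S=S_1+S_2$ with penalty $\lambda\|S_1\|_{2,0}+\lambda'\|S_2^\top\|_{2,0}$.

The exact solution also gives information about the mixed problem, and it identifies planted corruptions under an explicit condition.

**Proposition 3.5.** *Let $f\in\mathcal T$ and $\lambda=\lambda_2+\lambda_3$.*

(i) *If $J_0$ is an inclusion-minimal minimizer of $E_\lambda$, then every global minimizer of (1.1) has $S_{J_0}=0$.*

(ii) *Given $J_*$, let $Y$ be the projection of $D_{J_*^c}$ onto the orthogonal complement of the range of $D_{J_*}$. Then $J_*$ is the unique minimizer of $E_\lambda$ if*

$$
\max_j\,[f(D_{J_*}^\top D_{J_*})]_{jj}<\lambda<\min_j\,[f(Y^\top Y)]_{jj}.
$$

*Proof.* (i) Suppose the set $Q$ of nonzero columns of $S$ in $J_0$ is nonempty. By (2.2) and Lemma 3.2(i), restoring these columns increases $\Psi(D-S)$ by at most $F(J_0)-F(J_0\setminus Q)$. This is less than $\lambda|Q|$ by minimality of $J_0$. Since $\mathcal H$ decreases by at least $\lambda|Q|$, the matrix $S$ is not optimal.

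(ii) Let $w_1,\dots,w_n$ be the diagonal entries in the condition, indexed by the columns of $D$. For $A\succeq0$, applying (2.1) to an eigenbasis of $A_{Q,Q}$ gives $\operatorname{tr}f(A_{Q,Q})\ge\sum_{j\in Q}[f(A)]_{jj}$. Together with Lemma 3.2(ii), after an orthogonal change of coordinates, this yields

$$
F(J)\ge F(J\cap J_*)+\Psi(Y_{J\setminus J_*})\ge\sum_{j\in J}w_j,
$$

with equality for $J=J_*$. The unique minimizer of $\sum_{j\in J}w_j+\lambda|J^c|$ is $J_*$. □

For $f(t)=t^{p/2}$ and $Y$ of full column rank, the condition in (ii) holds if $\ell\,\|D_{J_*}\|^p<\lambda<\sigma_{\min}(Y)^p$, where $\ell$ is the largest column leverage score of $D_{J_*}$. The ratio of the size of the signal to that of the corruption thus enters only through its $p$th power.

### 3.2. Scheme of the reweighting algorithm for arbitrary $f$

Assume $f\not\equiv0$, fix a rational $\eta\in(0,1]$, and put $\lambda=\lambda_2+\lambda_3$. Cover $[t_-,t_+]$ by a geometric grid $(s_i)$ of ratio $1+\eta/3$, and approximate each $f(s_i)$ from below within a factor $1+\eta/3$. The least nondecreasing concave majorant of these values and the origin has the form $\sum_ic_i\min\{t,s_i\}$ with $c_i\ge0$. On $[t_-,t_+]$ it lies between $f/(1+\eta)$ and $f$. Define

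$$
h(t)=\sum_i\frac{c_is_i}{t+s_i},\qquad g(t)=t\,h(t).
$$

Then $h$ is operator antitone and $g$ is nondecreasing. Since $ts/(t+s)\le\min\{t,s\}\le2ts/(t+s)$,

$$
g\le f\le2(1+\eta)g\qquad\text{on }\{0\}\cup[t_-,t_+]. \tag{3.1}
$$

**Algorithm 1** Reweighting for problem (1.1)

**Input:** $D$, $\lambda$, $\eta$ and $h$. Set $w_1=\dots=w_n=1$.

**Step 1.** Compute $\Sigma=\sum_jw_jd_jd_j^\top$ and the scores $\tau_j=w_j\,d_j^\top h(\Sigma)d_j$.

**Step 2.** If all $\tau_j\le\lambda$, stop. Otherwise divide $w_j$ by $1+\eta$ for each $j$ with $\tau_j>\lambda$, and go to Step 1.

**Output:** $S^J$ with $J=\{j:w_j=1\}$, and the number $T=\sum_j\tau_j$.

### 3.3. Approximation analysis

**Theorem 3.6.** *Under Assumption 3.1, Algorithm 1 runs in time polynomial in the input size and $1/\eta$. Its output satisfies*

$$
T\le\mathrm{OPT}\le\Psi(D-S^J)+\mathcal H(S^J)\le(1+\eta)\Big(2+\frac{\lambda_3+m\lambda_2}{\lambda_3+\lambda_2}\Big)T.
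$$

*Proof.* We have $\tau_j\le w_jh(0)\|d_j\|^2$, and $h(0)=\sum_ic_i$ is at most exponential in a polynomial of the input size. So each weight is reduced polynomially many times. All operations are rational and involve numbers of polynomial bit size.

For the lower bound, take any set $J'$ and put $\Sigma'=\sum_{j\in J'}w_jd_jd_j^\top$, with the final weights. Then $\Sigma'\preceq\Sigma$ and $\Sigma'\preceq D_{J'}D_{J'}^\top$. Hence

$$
\sum_{j\in J'}\tau_j=\operatorname{tr}(\Sigma'h(\Sigma))\le\operatorname{tr}g(\Sigma')\le\operatorname{tr}g(D_{J'}D_{J'}^\top)\le F(J').
$$

The other scores are at most $\lambda$, so $T\le E_\lambda(J')$. Lemma 2.1 gives $T\le\mathrm{OPT}$.

For the upper bound, note that $T=\operatorname{tr}g(\Sigma)$ and $D_JD_J^\top\preceq\Sigma$. By (3.1), $F(J)\le2(1+\eta)T$. During the algorithm $\Sigma$ decreases, so $h(\Sigma)$ increases. After the last reduction of $w_j$, the score $\tau_j$ therefore stays above $\lambda/(1+\eta)$. Thus $\lambda|J^c|\le(1+\eta)T$, and Lemma 2.1 completes the proof. □

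APGP never increases the objective [1, Lemma 3.2]. When it is started from this output, its iterates and their limit satisfy the same global bound.

## 4. Hardness analysis

Throughout this section $G$ is a simple cubic graph on $\nu$ vertices, $\alpha(G)$ is its independence number, and $e(U)$ is the number of edges inside a vertex set $U$. Deleting one endpoint of each such edge leaves an independent set, so

$$
\min_U\,(e(U)-|U|)=-\alpha(G). \tag{4.1}
$$

There is a constant $\gamma>0$ such that estimating $\alpha(G)$ within $\gamma\nu$ is NP-hard [26,27]. To prove APX-hardness it therefore suffices to construct from $G$, in polynomial time, an instance with

$$
\big|\mathrm{OPT}-C_0\nu+C_1\alpha(G)\big|\le\tfrac12\gamma C_1\nu, \tag{4.2}
$$

where $C_0$ and $C_1>0$ do not depend on $G$. Indeed, $\mathrm{OPT}=O(\nu)$, so a sufficiently good relative approximation of $\mathrm{OPT}$ estimates $\alpha(G)$ within $\gamma\nu$.

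We first show how to force part of the data to remain unchanged.

**Lemma 4.1.** *Let $B$ have columns $b_i$, and let $N$ be a perfect square with $N(\lambda_2+\lambda_3)\ge\max_if(\|b_i\|^2)$. Let $D$ consist of $N$ copies of $B/\sqrt N$ followed by a matrix $Y$. Then*

$$
\mathrm{OPT}=\inf_S\big\{\Psi([B,Y-S])+\mathcal H(S)\big\},
$$

*where $S$ ranges over matrices of the size of $Y$.*

*Proof.* For $C\succeq0$, a vector $v$ and $0\le x\le1$, concavity and (2.2) give

$$
\operatorname{tr}f(C+(1-x)vv^\top)\ge(1-x)\operatorname{tr}f(C+vv^\top)+x\operatorname{tr}f(C)\ge\operatorname{tr}f(C+vv^\top)-xf(\|v\|^2).
$$

Suppose a solution modifies $k_i$ copies of $b_i/\sqrt N$. Delete the modified copies from $D-S$, which does not increase $\Psi$, and then insert the original ones. Applying the inequality for each $i$ with $x=k_i/N$ shows that $\Psi$ grows by at most $\sum_ik_if(\|b_i\|^2)/N$. The penalty $\mathcal H$ drops by at least as much. □

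### 4.1. The group problem

**Theorem 4.2.** *If $f\notin\mathcal T$, then the group problem is APX-hard, even for a fixed $\lambda_3$. So is the mixed problem, even for fixed $\lambda_2,\lambda_3>0$.*

*Proof.* The idea is that a positive direction of a Löwner matrix makes it costly to keep two columns together. We place one such interaction on each edge of $G$.

By Lemma 2.3, there are a Löwner matrix $\Lambda$ of $f'$, at points $t_1,\dots,t_q$, and a vector $c$ with $\kappa:=c^\top\Lambda c>0$. After a small perturbation of $c$, we may write $c=x\circ y$, where $x$ and $y$ are rational and $y_i=\pm x_i$. Put

$$
\beta=\sum_if'(t_i)x_i^2,\qquad \omega=(x\circ x)^\top\Lambda(x\circ x).
$$

We have $\beta>0$. Otherwise $f'(t_i)=0$ on the support of $c$. Then $f''(t_i)=0$ there as well, because $f'\ge0$, and so $\kappa=0$.

Orient the edges of $G$ arbitrarily, and take one block of $q$ coordinates for each edge. Let $A$ be the diagonal matrix equal to $\operatorname{Diag}(t_1,\dots,t_q)$ on every block. For a vertex $v$, let $z_v$ equal $x$ on the blocks of its outgoing edges, $y$ on the blocks of its incoming edges, and zero elsewhere. For a vertex set $U$, put

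$$
\Delta_U=\varepsilon^2\sum_{v\in U}z_vz_v^\top .
$$

The Gram matrix of the $z_v$ has absolute row sums at most $6\|x\|^2$, so $\|\Delta_U\|\le6\|x\|^2\varepsilon^2$.

We apply Lemma 2.4. The linear term is $3\beta\varepsilon^2|U|$. If $\widetilde\Lambda$ is the block matrix with every block equal to $\Lambda$, the quadratic term is

$$
\frac{\varepsilon^4}{2}\sum_{u,v\in U}(z_u\circ z_v)^\top\widetilde\Lambda\,(z_u\circ z_v).
$$

The summand is $9\omega$ if $u=v$, is $\kappa$ if $u$ and $v$ are adjacent, and is zero otherwise. Set $\lambda=3\beta\varepsilon^2+(\frac92\omega+\kappa)\varepsilon^4$, which is positive for small $\varepsilon$. Uniformly in $G$ and $U$,

$$
\operatorname{tr}f(A+\Delta_U)+\lambda(\nu-|U|)=C_0\nu+\kappa\varepsilon^4\big(e(U)-|U|\big)+\nu\cdot o(\varepsilon^4), \tag{4.3}
$$

where $C_0=\lambda+\frac32\sum_if(t_i)$. Put $C_1=\kappa\varepsilon^4$, and fix a rational $\varepsilon$ for which the error is at most $\gamma C_1\nu/6$.

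Let $B$ be obtained from $A^{1/2}$ by replacing each $\sqrt{t_i}$ with a nearby rational number, and let $\lambda_3$ be a rational number near $\lambda$. The function $f$ is Lipschitz on $[\min_it_i/2,\infty)$. By Weyl's inequality, a precision independent of $G$ ensures that replacing $(A,\lambda)$ by $(BB^\top,\lambda_3)$ changes the left side of (4.3) by at most $\gamma C_1\nu/6$.

Apply Lemma 4.1 to this $B$ and the matrix $Y$ with columns $\varepsilon z_v$. The number $N$ is a constant. For $\lambda_2=0$, by (2.2), it is optimal to replace each modified column of $Y$ by zero. Thus

$$
\mathrm{OPT}=\min_U\big\{\operatorname{tr}f(BB^\top+\Delta_U)+\lambda_3(\nu-|U|)\big\},
$$

and (4.1) and (4.3) give (4.2). Each $z_v$ has at most $3q$ nonzero entries, so a positive $\lambda_2$ increases $\mathrm{OPT}$ by at most $3q\lambda_2\nu$. Hence (4.2) also holds for $0<\lambda_2\le\gamma C_1/(18q)$. □

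### 4.2. The mixed problem

**Theorem 4.3.** *If $f$ is not linear, then the mixed problem is APX-hard.*

*Proof.* By Theorem 4.2 we may assume that $f$ has the form (1.3). Then either $\mu\ne0$, or $\mu=0$ and $a>0$. In both cases we take $\lambda_2=\lambda_3$.

**Case 1: $\mu\ne0$.** Here $f$ is smooth on $(0,\infty)$, with $\beta:=f'(1)>0$ and $\kappa:=-f''(1)>0$. Constants in $O(\cdot)$ depend only on $f$. Define

$$
\Phi(X)=\Psi([I,X])-\Psi(I)=\sum_i\big(f(1+\sigma_i(X)^2)-f(1)\big).
$$

Lemma 3.2(ii) applies to $\Phi$. By (2.2) for the concave function $f(1+t)-f(1)\le\beta t$, appending a column $y$ increases $\Phi$ by an amount between $0$ and $\beta\|y\|^2$. If $X$ has $k$ rows and $\|X\|\le2\varepsilon$, Taylor's formula gives

$$
\Phi(X)=\beta\|X\|_F^2-\frac\kappa2\|X^\top X\|_F^2+O(k\varepsilon^6). \tag{4.4}
$$

Let $W$ be a skew-symmetric matrix with entries $\pm1$ on the edges of $G$ and zero elsewhere. For $0<\theta\le1/4$ and small $\varepsilon$, put $Y=\varepsilon(I+\theta W)$, so that $\|Y\|\le2\varepsilon$. Let $\lambda_2=\lambda_3=\lambda/2$, where $\lambda$ is rational and within $\varepsilon^6$ of

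$$
\beta\varepsilon^2-\frac\kappa2(1+8\theta^2)\varepsilon^4.
$$

Lemma 4.1 with $B=I$ gives an instance with

$$
\mathrm{OPT}=\nu f(1)+\inf_S\{\Phi(Y-S)+\mathcal H(S)\}.
$$

We simplify an arbitrary $S$ in three steps, none of which increases the objective. Write $X=Y-S$. Appending a column of $Y$ costs at most $\beta(1+3\theta^2)\varepsilon^2\le\frac65\beta\varepsilon^2$.

First, a column of $S$ with at least two nonzero entries has penalty at least $3\lambda/2>\frac65\beta\varepsilon^2$. We restore all such columns.

Second, let $K$ be the set of columns $j$ whose only nonzero entry lies in a row $\pi(j)\ne j$. Join $j$ to $\pi(j)$ whenever both are in $K$. No subgraph of this graph has more edges than vertices, so it is 3-colorable. Hence there is $R\subseteq K$ with $|R|\ge|K|/3$ and $\pi(R)\cap R=\emptyset$. On the rows $R$ and the columns $K^c\cup R$, the matrices $X$ and $Y$ agree. By monotonicity, Lemma 3.2(ii) and (4.4),

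$$
\Phi(X)-\Phi(X_{K^c})\ge\Phi(Y_{R,K^c\cup R})-\Phi(Y_{R,K^c})\ge\big(\beta\varepsilon^2-O(\varepsilon^4)\big)|R|.
$$

Restoring all columns in $K$ therefore changes the objective by at most

$$
|K|\Big(\big(\tfrac65-\tfrac13-1\big)\beta\varepsilon^2+O(\varepsilon^4)\Big)\le0.
$$

Third, we now have $X=\varepsilon(\operatorname{Diag}(\xi)+\theta W)$ for some vector $\xi$. Suppose $|\xi_v|>1$. By Lemma 3.2(ii), keeping only row $v$, the increment of column $v$ over the other columns is at least

$$
f(1+3\theta^2\varepsilon^2+\varepsilon^2)-f(1+3\theta^2\varepsilon^2)=\beta\varepsilon^2-O(\varepsilon^4).
$$

Restoring this column lowers the objective. So we may assume $|\xi_v|\le1$ for all $v$.

With $\Xi=\operatorname{Diag}(\xi)$ we have $X^\top X=\varepsilon^2(\Xi^2+\theta(\Xi W-W\Xi)+\theta^2W^\top W)$. Thus (4.4) becomes

$$
\Phi(X)=\beta\varepsilon^2\Big(3\theta^2\nu+\sum_v\xi_v^2\Big)-\frac\kappa2\varepsilon^4Q(\xi)+O\big((\theta^3+\varepsilon^2)\varepsilon^4\nu\big),
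$$

where

$$
Q(\xi)=\sum_v(\xi_v^4+6\theta^2\xi_v^2)+2\theta^2\sum_{uv\in E(G)}(\xi_u-\xi_v)^2 .
$$

Let $U$ be the set of unmodified columns, so that $\xi_v=1$ on $U$. The partial derivatives of $Q$ are bounded by an absolute constant on $[-1,1]^\nu$. Setting $\xi_v=0$ for $v\notin U$ therefore increases the explicit terms by at most $\sum_{v\notin U}(O(\varepsilon^4)|\xi_v|-\beta\varepsilon^2\xi_v^2)\le O(\varepsilon^6\nu)$. Up to this error, it suffices to consider indicator vectors.

The set $U$ has $3|U|-2e(U)$ boundary edges, so $Q(\mathbf 1_U)=(1+12\theta^2)|U|-4\theta^2e(U)$. Adding $\mathcal H(S)=\lambda(\nu-|U|)$ and using (4.1), we obtain

$$
\mathrm{OPT}=\big(f(1)+3\beta\theta^2\varepsilon^2+\lambda\big)\nu-2\kappa\theta^2\varepsilon^4\alpha(G)+O\big((\theta^3+\varepsilon^2)\varepsilon^4\nu\big).
$$

Choosing a small rational $\theta$, and then a sufficiently small rational $\varepsilon$, gives (4.2).

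**Case 2: $\mu=0$ and $a>0$.** Here $\Psi(X)=a\operatorname{rank}X+b\|X\|_F^2$. Fix an integer $q\ge1$, and put $n=q\nu$ and $\eta=1/(3q+2)$. With $A_G$ the adjacency matrix of $G$, define

$$
M=4qI_n+A_G\otimes\mathbf 1_q\mathbf 1_q^\top,\qquad D=\varepsilon M^{-1},\qquad\lambda_2=\lambda_3=\tfrac12(1-\eta)a .
$$

Then $M\succeq qI$, and each vertex of $G$ corresponds to $q$ indices.

For a lower bound we discard the term $b\|X\|_F^2$. A column of $S$ with at least two nonzero entries has penalty at least $a$, and restoring it raises the rank by at most one. So assume that $S$ is supported on a set $K$ of columns, with one nonzero entry $s_j$ in position $(\pi(j),j)$ for each $j\in K$. Put $Z=(I-\varepsilon^{-1}MS)_{K,K}$. The columns of $I-\varepsilon^{-1}MS$ outside $K$ are the corresponding unit vectors, so $\operatorname{rank}(D-S)=n-|K|+\operatorname{rank}Z$. Therefore

$$
a\operatorname{rank}(D-S)+\mathcal H(S)=an-a\eta\big(|K|-(3q+2)\operatorname{rank}Z\big). \tag{4.5}
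$$

Every column of $Z$ has at most $3q+2$ nonzero entries. A column basis then shows that $Z$ has at most $(3q+2)\operatorname{rank}Z$ nonzero rows. So the bracket in (4.5) is at most $|K'|$, where $K'$ indexes the zero rows of $Z$. For $j,j'\in K'$ we have $s_{j'}M_{j,\pi(j')}=\varepsilon\delta_{jj'}$, that is,

$$
M_{j,\pi(j')}\ne0\iff j=j'.
$$

The indices $j\in K'$ with $\pi(j)=j$ thus lie over an independent set, so there are at most $q\alpha(G)$ of them. For any other $j\in K'$, the pair $(j,\pi(j))$ lies over an ordered edge. No ordered edge occurs twice, because its block of $M$ consists of ones. Hence $|K'|\le q\alpha(G)+3\nu$.

For an upper bound, let $K$ consist of all indices over a maximum independent set, and take $S=\frac{\varepsilon}{4q}\operatorname{Diag}(\mathbf 1_K)$. Then $Z=0$ and $\|D-S\|\le2\varepsilon$. Combining the two bounds gives

$$
-3a\eta\nu\le\mathrm{OPT}-aq\nu+a\eta q\,\alpha(G)\le4b\varepsilon^2q\nu .
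$$

Taking $q\ge6/\gamma$ and then a small rational $\varepsilon$ gives (4.2). □

## 5. Classification of the standard penalties

If $f(t)=bt$, then $\Psi(D-S)=b\|D-S\|_F^2$, and (1.1) is solved in closed form by mixed thresholding [1, Lemma 2.3], [28]. Together with Sections 3 and 4, this proves the full classification.

**Theorem 5.1.** *Suppose that $\mathrm P\ne\mathrm{NP}$ and that Assumption 3.1 holds. The group problem is solvable in polynomial time, in the sense of Theorem 3.3, if and only if $f\in\mathcal T$. The mixed problem is solvable in polynomial time if and only if $f$ is linear. All remaining cases are APX-hard.*

**Corollary 5.2.** *For fixed rational parameters and any fixed positive rational weight on $\varphi$, the group problem has the complexity shown in Table 1. The mixed problem is APX-hard in every listed case except $p=2$.*

**Table 1.** Complexity of the group problem.

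| Penalty $\varphi(\sigma)$ | Exact fit | Finite $\varrho$ |
|---|---|---|
| Rank, $\mathbf 1_{\{\sigma>0\}}$ | polynomial | APX-hard |
| $\sigma^p$, $0<p<4/3$ | polynomial | APX-hard |
| $\sigma^p$, $4/3\le p\le2$ | polynomial | polynomial |
| $\log(1+\sigma/\zeta)$ | polynomial | APX-hard |
| Nonzero, bounded, continuous and concave: capped $\ell_1$, SCAD, MCP, $\sigma/(\sigma+\zeta)$ | APX-hard | APX-hard |

*Proof.* *Exact fit.* The rank and $\sigma^2$ give the first two terms of (1.3). For $0<p<2$, the integral $\int_0^\infty\log(1+t/s)s^{p/2-1}ds$ is finite, and by scaling it is a positive multiple of $t^{p/2}$. For the logarithmic penalty, $1/f'(t)=2(\zeta\sqrt t+t)$ is operator monotone, so $f'$ is operator antitone. Finally, a bounded member of $\mathcal T$ has $b=0$ and $\mu=0$, so it is zero or discontinuous at $0$. This settles the last row.

*Finite $\varrho$ and nonzero concave $\varphi$.* For $0\le x\le\sqrt t\le\min\{1,\varphi(1)/\varrho\}$,

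$$
\frac\varrho2(\sqrt t-x)^2+\varphi(x)\ge\frac{\varrho t}2-\varrho\sqrt t\,x+\varphi(1)x\ge\frac{\varrho t}2 .
$$

So $f(t)=\varrho t/2$ near zero. Members of $\mathcal T$ are analytic on $(0,\infty)$, so $f\in\mathcal T$ would force this identity for all $t$. That contradicts $f(t)\le\varphi(\sqrt t)=O(\sqrt t)$ as $t\to\infty$.

*Finite $\varrho$ and $1<p\le2$.* For $p=2$ the profile is linear. For $p<2$ it is not, since $0<f(t)\le\varphi(\sqrt t)$ for $t>0$. Rescaling $f$ and its argument preserves $\mathcal T$, so we may take $\varrho=1$ and $\varphi(x)=x^p/p$. The minimizer in (1.2) satisfies $\sqrt t=x+x^{p-1}$. With $u=x^{2-p}$ and $k=2(p-1)/(2-p)$, we obtain

$$
f'(t)=\frac{\sqrt t-x}{2\sqrt t}=\frac1{2(1+u)},\qquad t=u^k(1+u)^2 .
$$

Thus $f\in\mathcal T$ if and only if $u(t)$ is operator monotone. If $p<4/3$, then $k<1$ and $u(t)\sim t^{1/k}$ as $t\to0$. So $u$ is not concave, and hence not operator monotone.

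If $p\ge4/3$, then $k\ge1$, and operator monotonicity is a case of a theorem of Uchiyama [29]. We include a direct argument. On the upper half-plane, the derivative of $\ell(u)=k\log u+2\log(1+u)$ has negative imaginary part. Integrating it along segments shows that $\ell$ is injective.

The image of $\ell$ meets the strip $0<\operatorname{Im}z<\pi$ in a nonempty open set. This set is also closed in the strip: $|\operatorname{Re}\ell|$ diverges at $0$, $-1$ and $\infty$, while at every other real point $\operatorname{Im}\ell$ tends to $0$ or to a value at least $k\pi$. So the image contains the strip. The map $t\mapsto\ell^{-1}(\log t)$ then continues $u$ to a self-map of the upper half-plane, and Lemma 2.2(iii) applies. □

The criterion also gives a tractable alternative to the noisy Schatten-$p$ model for $0<p\le1$. Its profile is linear near zero and grows like $t^{p/2}$. The smoothed function $(t+\zeta)^{p/2}-\zeta^{p/2}$, familiar from reweighted least squares [30], has the same orders of growth at zero and at infinity. Its derivative is operator antitone, so the group problem with this profile is globally solvable.

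## 6. Conclusion

We have classified the complexity of low-rank and mix-sparse decomposition for all penalties that are concave in the squared singular values. With column sparsity, the boundary between polynomial solvability and APX-hardness is operator antitonicity of $f'$. The Schatten-$p$ model with exact fit lies on the tractable side, although both of its penalties are nonconvex for $p<1$. The model of [1] is APX-hard, and either its fidelity term or its entrywise penalty is enough to make it so. Two quantitative questions remain open: the best approximation factor between $1+\delta$ and $3$ for the hard group problems, and whether the factor for the mixed problem must grow with $m\lambda_2/\lambda_3$.
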